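# Contribution-Based Payments in Federated Learning: Near-Optimal Welfare at Every Equilibrium

Claude

*Autonomous unpublished manuscript*

## Abstract

Murhekar et al. [2023] proposed a budget-balanced payment rule for federated learning in which agents choose only how much data to contribute. Their welfare theorem concerns linear costs, payoffs that depend on the total amount of data, and equilibria in which everyone contributes. We remove all three restrictions. For $n\ge3$ agents, arbitrary convex costs and any $\varepsilon>0$, we give a continuous, exactly budget-balanced rule under which a Nash equilibrium exists and *every* equilibrium is within $\varepsilon$ of optimal total welfare. The rule does not use the agents' valuations. Agents may weight each other's data by any nonnegative matrix with nonnegative principal minors, and this condition is exact for continuous rules that keep the game concave in every sub-federation. For unweighted data we also obtain a unique equilibrium, convergent best response dynamics, and the best possible approximation factor for every $p$-mean welfare at once. The exact optimality asserted in the earlier theorem fails for that mechanism, and we show that no rule of this kind can guarantee it on all instances.

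## 1 Introduction

In federated learning (FL), an agent bears the cost of the data she shares while the whole federation benefits from it. Agents therefore tend to share too little. A server can respond by taxing and subsidizing contributions, ideally without spending money of its own and without knowing what the model is worth to each agent.

Murhekar et al. [2023] study such a rule, $\mathcal M_\beta$. Their main result (their Theorem 4.1) states that, for linear costs and a suitable $\beta^*$, an equilibrium with all contributions positive maximizes every $p$-mean welfare among positive contribution vectors. They leave open more general payoffs and unknown costs. The positivity hypothesis is restrictive: with equal payoffs and unequal costs, $\mathcal M_\beta$ has no interior equilibrium. Moreover, with unequal costs the conclusion can fail even at $p=1$ (Example 1). This leads to the following questions.

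*Can budget-balanced payments based only on contributions make all equilibria nearly optimal? For which costs and payoffs? How much $p$-mean welfare can they guarantee?*

### 1.1 Our Contributions

**Near-optimal welfare at every equilibrium.** Theorem 3.1 bounds the welfare loss by any prescribed $\varepsilon$, for arbitrary convex costs and private concave valuations of weighted data. It requires the weight matrix to have nonnegative principal minors. Positive contributions are a conclusion of the theorem. With discontinuous payments, the welfare guarantee extends to all weights and to general concave accuracy functions (Theorem 3.2).

**Fairness and dynamics.** When payoffs depend on the total amount of data, one rule has a unique equilibrium, reached at a geometric rate by best response dynamics (Theorem 4.1). Up to $\varepsilon$, it attains an $n^{1-1/p}$ fraction of the optimal $p$-mean welfare for all $p\in(0,1]$. If the valuations coincide, it is optimal up to $\varepsilon$ for all $p\le1$, however different the costs are.

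**Matching limits.** The condition on minors, the restriction $n\ge3$, the slack $\varepsilon>0$ and the knowledge of costs are all needed (Theorem 5.1). The $p$-mean factors cannot be improved (Theorem 5.2).

### 1.2 Related Work

**Incentives in FL.** The Shapley mechanism of Murhekar et al. [2025] uses the payoff functions and targets reciprocity. The closest recent work is by Alkarmi et al. [2026]. In a weighted model with linear costs, they show that interior equilibria of the Shapley mechanism are inefficient. They obtain exact efficiency by adapting the mechanism of Sharma and Teneketzis [2012], in which each agent reports a contribution and a price for every agent and the server sets the contributions. Our rules, like $\mathcal M_\beta$, use no reports and leave each contribution to its owner. We know of no earlier rule in this class with arbitrarily small loss at all equilibria for heterogeneous convex costs.

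**Mechanisms for public goods.** The rule $\mathcal M_\beta$ descends from Falkinger [1996]; see Kirchsteiger and Puppe [1997] for limitations of such subsidies. With free messages, efficient implementation is classical [Groves and Ledyard 1977, Walker 1981] and can be made dynamically stable [Chen 2002]. We borrow disagreement penalties and their financing by third parties from Groves and Ledyard, and cyclic price differences from Walker. Integer games and monotonicity arguments come from Maskin [1999]. The difficulty in our setting is that an agent's only signal is her contribution, which is bounded, is costly, and must itself be efficient.

**Network games.** Naghizadeh and Liu [2016] show that positive principal minors characterize uniqueness of equilibrium in network public goods games without payments. We find that nonnegative minors characterize when payments can make those games nearly efficient.

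## 2 Problem formulation

Agent $i\in[n]$ contributes $s_i\in[0,\tau_i]$, where $\tau_i>0$. Her cost $c_i$ is continuous, convex and non-decreasing, with $c_i(0)=0$. Write $\mathcal S=\prod_i[0,\tau_i]$, $C(s)=\sum_ic_i(s_i)$ and $S=\sum_is_i$. Her payoff is
$$a_i(s)=f_i(y_i),\qquad y=Ws,$$
where $W=(w_{ij})$ is nonnegative with unit diagonal. The *valuation* $f_i$ is defined on the range of $y_i$. It is continuous, concave, non-decreasing, differentiable at positive arguments, and takes values in $[0,1]$. The bound $1$ only fixes the unit of money. Concavity gives
$$0\le f_i'(t)\le 1/t\qquad(t>0).\tag{1}$$

**Payment rules.** A *rule* consists of functions $p_i:\mathcal S\to\mathbb R$. It may depend on $W$, $c$ and $\tau$, but not on the valuations. Agent $i$ has net cost $T_i=c_i-p_i$ and utility $u_i=a_i-T_i$. A rule is *budget-balanced* if $\sum_ip_i(s)=0$ for all $s$. It is *regular* if each $T_i$ is continuous on $\mathcal S$ and convex in $s_i$.

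A Nash equilibrium (NE) always means a pure one. A game on a product of compact intervals, with continuous utilities concave in the player's own action, has an NE [Rosen 1965]. Hence every regular rule admits one.

**Welfare.** Let $\mathrm{SW}(s)=\sum_ia_i(s)-C(s)$ and $\mathrm{OPT}=\max_{\mathcal S}\mathrm{SW}$.

**Definition 1.** The *loss* of a rule is the supremum of $\mathrm{OPT}-\mathrm{SW}(s)$ over all valuation profiles and all their equilibria $s$. It is infinite if some profile has no NE.

For $u\ge0$ and $p\in[-\infty,1]$, let $\mathcal W_p(u)=(\frac1n\sum_iu_i^p)^{1/p}$, with the usual limiting conventions. This function is continuous, monotone, concave and homogeneous, and $\mathcal W_p\le\mathcal W_1$. So the largest $p$-mean welfare over all contributions and all balanced transfers is $\mathrm{OPT}/n$, attained by equal division. This is our benchmark.

Throughout, $\|\cdot\|$ is the Euclidean norm and $J$ is the all-ones matrix.

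### 2.1 Examples of weight matrices

A matrix is a *$P_0$-matrix* if its principal minors are nonnegative, and a *$P$-matrix* if they are positive. The following are $P_0$-matrices:

- $W=J$, the setting of the welfare theorem of Murhekar et al. [2023];
- $w_{ij}=q_j/q_i$, which models data of differing qualities $q_j>0$;
- positive semidefinite matrices, as in the random discovery model of Blum et al. [2021];
- diagonally dominant matrices.

A matrix $V$ is a $P$-matrix if and only if [Fiedler and Pták 1962, Gale and Nikaido 1965]
$$\text{every }z\ne0\text{ has an index }i\text{ with }z_i(Vz)_i>0.\tag{2}$$
In particular, the inverse of a $P$-matrix is a $P$-matrix.

## 3 Welfare Maximization: A Budget-Balanced Rule for Convex Costs

We begin with the difficulty faced by $\mathcal M_\beta$, which pays $p_i=\beta\big(c_i(s_i)-\frac1{n-1}\sum_{j\ne i}c_j(s_j)\big)$.

**Example 1.** Let $W=J$, $\tau_i=1$ and $c_i(t)=\kappa_it$, with small $\kappa_i>0$ that are not all equal. Fix any $\beta\in[0,1)$, for instance $\beta^*$, and let $f_i(t)=2(1-\beta)\kappa_i\sqrt t$. Agent $i$'s marginal utility is $(1-\beta)\kappa_i(S^{-1/2}-1)$, so every $s$ with $S=1$ is an NE. These equilibria have equal payoffs and different total costs. Thus some positive NE fails to maximize welfare among positive vectors, and the loss is at least $\max_i\kappa_i-\min_i\kappa_i$.

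With large budgets, this contradicts Theorem 4.1 of Murhekar et al. [2023] as stated. Their proof checks a consequence of the stationarity conditions (their equation (26)), but not their condition (21) itself.

Our rule reads each contribution as a marginal cost and converts these marginal costs into personal prices. We first adjust the costs so that the reading is one-to-one and covers a wide enough range.

**Lemma 1.** *For every $\gamma>0$ there are $\mu>0$, $K>\max_i 1/\tau_i$, and Lipschitz functions $m_i:[0,\tau_i]\to\mathbb R$ with slope at least $\mu$ such that, writing $M_i(t)=\int_0^tm_i$,*
$$|M_i-c_i|\le\gamma,\qquad m_i(1/K)<0,\qquad m_i(\tau_i)>2K\sum_jw_{ji}.$$

The proof is in Appendix A.

**Definition 2.** For $\eta\in(0,\frac12]$, a $P$-matrix $Q$ is *$\eta$-admissible* if $V=Q^{-1}$ satisfies $|V_{ij}-w_{ji}|\le\eta w_{ji}$ for all $i,j$. Put
$$x_i=m_i(s_i),\qquad\theta=Qx.$$
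A *$Q$-rule* is a continuous rule with $\partial T_i/\partial s_i=\theta_i$ on $\mathcal S$ for every $i$.

Every $Q$-rule is regular, because $Q_{ii}>0$.

**Mechanism $\mathcal M_Q$.** Let $e_{ii}=c_i(s_i)-Q_{ii}M_i(s_i)$, and let $e_{ij}=-Q_{ij}s_im_j(s_j)$ for $j\ne i$. For $n\ge3$, pay
$$p_i=\sum_je_{ij}-\frac1{n-1}\sum_{j\ne i}e_{jj}-\frac1{n-2}\sum_{\substack{j,l\ne i\\ j\ne l}}e_{jl}.\tag{3}$$
Each term $e_{jl}$ is paid to agent $j$ and financed equally by the agents outside $\{j,l\}$. The rule is therefore budget-balanced. The last two sums do not involve $s_i$, so it is a $Q$-rule. Formula (3) with $Q=(1-\beta)I$ and $M_i=c_i$ is exactly $\mathcal M_\beta$.

**Theorem 3.1.** *Let $n\ge3$ and let $W$ be a $P_0$-matrix. For all costs and every $\varepsilon>0$, there is a regular, budget-balanced rule such that, for every valuation profile, an NE exists and every NE $s$ satisfies*
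$$0<s_i<\tau_i\ \text{ for all }i,\qquad \mathrm{SW}(s)\ge\mathrm{OPT}-\varepsilon.$$

The proof uses two lemmas, valid for every $n$. In both, $Q$ is $\eta$-admissible and $s$ is an NE of a $Q$-rule.

**Lemma 2.** *For every $i$, we have $1/K<s_i<\tau_i$ and $\theta_i=f_i'(y_i)\in[0,K]$.*

*Proof.* Suppose $\theta_i>K$. Then $s_i<1/K$, since otherwise (1) gives $f_i'(y_i)\le K$ and agent $i$ gains by contributing slightly less. Hence $x_i<0$.

Suppose $\theta_i<0$. Then $s_i=\tau_i$, since otherwise she gains by contributing slightly more. Hence $x_i>2K\sum_jw_{ji}$.

Let $\bar\theta$ be the projection of $\theta$ onto $[0,K]^n$ and put $z=\theta-\bar\theta$. Then $Vz=x-V\bar\theta$, and admissibility gives
$$0\le(V\bar\theta)_i\le2K\sum_jw_{ji}.$$
So $z_i>0$ implies $(Vz)_i<0$, and $z_i<0$ implies $(Vz)_i>0$. By (2), $z=0$.

It follows that $x=V\bar\theta$, so $m_i(1/K)<x_i<m_i(\tau_i)$. Thus $1/K<s_i<\tau_i$, and the first-order condition gives $\theta_i=f_i'(y_i)$. ∎

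**Lemma 3.** *Let $\lambda=W^{\mathsf T}\theta$. For all $i$ and $t\in[0,\tau_i]$,*
$$\lambda_i(t-s_i)\le c_i(t)-c_i(s_i)+4\gamma+2\eta c_i(\tau_i).$$
*Consequently $\mathrm{OPT}-\mathrm{SW}(s)\le4n\gamma+2\eta C(\tau)$.*

*Proof.* Since $\theta\ge0$ and $x=V\theta$, we have $|x_i-\lambda_i|\le\eta\lambda_i$. So $\lambda_i=r_ix_i$ for some $r_i\in(0,2]$ with $|r_i-1|\le2\eta$. By convexity of $M_i$,
$$\lambda_i(t-s_i)\le r_i\big(M_i(t)-M_i(s_i)\big)\le r_i\big(c_i(t)-c_i(s_i)+2\gamma\big).$$
This gives the first claim. For any $s'\in\mathcal S$, concavity and Lemma 2 give
$$\sum_i\big(a_i(s')-a_i(s)\big)\le\theta\cdot W(s'-s)=\lambda\cdot(s'-s).$$
Summing the first claim at $t=s_i'$ gives the second. ∎

*Proof of Theorem 3.1.* Take $\gamma=\varepsilon/(16n)$ and $\eta\in(0,\frac12]$ with $2\eta C(\tau)\le\varepsilon/4$. Each principal minor of $W^{\mathsf T}+\eta I$ is a monic polynomial in $\eta$ with nonnegative coefficients, and so is positive. Hence $Q=(W^{\mathsf T}+\eta I)^{-1}$ is $\eta$-admissible. The rule $\mathcal M_Q$ is regular and budget-balanced, and Lemmas 2 and 3 apply to all its equilibria. ∎

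**Implications.** One rule serves all valuation profiles, including those whose optimum lies on the boundary of $\mathcal S$. Utilities are strictly concave in the agent's own contribution, so there are no additional mixed equilibria.

If regularity is dropped, no condition on $W$ is needed and the linear weights can be replaced by general accuracy functions.

**Theorem 3.2.** *Let $n\ge3$ and $a_i(s)=f_i(g_i(s))$. Here $g_i:\mathcal S\to\mathbb R_{\ge0}$ is public, continuous, concave and strictly increasing in $s_i$, and $f_i$ is a private valuation on $[0,\max g_i]$. For all costs and every $\varepsilon>0$, some budget-balanced rule has loss at most $\varepsilon$.*

The proof is in Appendix A. It removes unwanted equilibria with an integer game, so we regard it only as an existence result about pure equilibria.

## 4 Fairness and Best Response Dynamics

In this section $W=J$. For nonzero $v\in[0,1]^n$, put $\rho_p(v)=\mathcal W_p(v)/\mathcal W_1(v)$. The *best response dynamics* of Murhekar et al. [2023] is
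$$s^{t+1}=\operatorname{proj}_{\mathcal S}\big(s^t+\delta\,G(s^t)\big),\qquad G_i=\partial u_i/\partial s_i.\tag{4}$$

**Theorem 4.1.** *Let $n\ge3$ and $W=J$. For all costs and every $\varepsilon>0$, there is a regular, budget-balanced rule with loss at most $\varepsilon$ such that the following hold for every valuation profile.*

1. *The NE is unique, and its utility vector $u$ satisfies $u_i\ge-\varepsilon$ for all $i$.*
2. *For all $p\in(0,1]$, $\ \mathcal W_p(u+\varepsilon\mathbf 1)\ge n^{1-1/p}\cdot\mathrm{OPT}/n$.*
3. *If $f_i=v_if$ for a common valuation $f$, then $\mathcal W_p(u+\varepsilon\mathbf 1)\ge\rho_p(v)\cdot\mathrm{OPT}/n$ for all $p\in[-\infty,1]$.*
4. *If the derivatives $f_i'$ are Lipschitz, then for all sufficiently small $\delta>0$ the dynamics (4) converges geometrically to the NE from every starting point.*

*Proof sketch.* We choose $Q$ with a large symmetric part and a still larger skew part. The symmetric part yields a Lyapunov function for (4). The skew part lets the server estimate $\theta_i$ from the other agents' contributions. It can then charge agent $i$ about $\theta_iS$ and refund the surplus equally, without changing her incentives. Appendix B gives the full proof.

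**Implications.** The rule does not depend on $p$, $v$ or $f$. For identical valuations $\rho_p(v)=1$, so utilitarian, Nash and egalitarian welfare are all optimal up to $\varepsilon$. Part 4 needs no strong concavity of the payoffs or strong convexity of the costs.

## 5 Limits of Contribution-Based Payments

**Theorem 5.1.** *Let $n\ge2$ and $\tau_i=1$ for all $i$.*

1. *If $\det W<0$ and $c_i(t)=t^2/2$, there is $\varepsilon_0>0$ such that every regular rule, budget-balanced or not, has loss at least $\varepsilon_0$.*
2. *If $n=2$, $W=J$ and $c_i(t)=t^2/2$, every budget-balanced rule has loss at least $1/32$.*
3. *If $W=J$ and $c_i(t)=t/n$, no rule has loss zero.*
4. *If $W=J$, every rule chosen without knowledge of the costs has loss at least $(n-1)/4$ for some linear costs.*

**Theorem 5.2.** *Let $W=J$. Fix any costs, $p\in[-\infty,1]$, a nonzero $v\in[0,1]^n$ and $\rho>\rho_p(v)$. For all sufficiently small $\varepsilon>0$, no budget-balanced rule has the following property: every profile $(v_if)_i$ has an NE, and each of its equilibria satisfies $u+\varepsilon\mathbf 1\ge0$ and $\mathcal W_p(u+\varepsilon\mathbf 1)\ge\rho\cdot\mathrm{OPT}/n$.*

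Both theorems are proved in Appendix C. A *sub-federation* is a subset of the agents, with the corresponding principal submatrix of $W$.

**Corollary 5.3.** *$W$ is a $P_0$-matrix if and only if every sub-federation, for all costs and capacities, admits regular rules of arbitrarily small loss. In that case the rules can be budget-balanced for every sub-federation with at least three agents.*

*Proof.* Necessity is Theorem 5.1(1), and sufficiency is Theorem 3.1. With fewer than three agents, omit the last two sums of (3) and apply Lemma 3. ∎

**Implications.** Three agents on a path, each valuing her own and her neighbors' data equally, have $\det W=-1$. Regular rules cannot bring that federation arbitrarily close to optimal.

For $v=(1,0,\dots,0)$, the ratio $\rho_p(v)$ equals $n^{1-1/p}$ when $p>0$ and $0$ when $p\le0$. So parts 2 and 3 of Theorem 4.1 are tight, and no positive factor holds for all valuations when $p\le0$.

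## 6 Discussion

Our results address both questions left open by Murhekar et al. [2023], for payments based on contributions. Much more general payoffs can be handled with arbitrarily small loss. If costs are unknown as well as valuations, a loss of order $n$ is unavoidable.

Our rules treat contributions as real numbers, and their payments away from equilibrium can be large when $\varepsilon$ is small. We use the payoff-minus-cost model throughout and do not treat the extension by Murhekar et al. to income effects and hard budgets. The best trade-off between loss and payment size remains open, as does convergence of (4) for general $P_0$ weights.

## A Appendix to Section 3

### Proof of Lemma 1

Let $\hat c_i$ be a Bernstein polynomial of $c_i$ with $|\hat c_i-c_i|\le\gamma/4$. It is convex and vanishes at $0$. Choose $\mu>0$ with $\mu\tau_i^2/2\le\gamma/4$ for all $i$.

Let $\ell_i\ge0$ be piecewise linear and non-increasing, with $\ell_i(0)>\hat c_i'(0)$ and integral at most $\gamma/4$. The function $\hat c_i'(t)+\mu t-\ell_i(t)$ is negative near $0$. Fix $K$ so that, for every $i$, it is negative at $1/K$ and $1/K<\tau_i/2$.

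Let $h_i\ge0$ be piecewise linear, non-decreasing and zero on $[0,\tau_i/2]$, with integral at most $\gamma/4$. Its value at $\tau_i$ can be made as large as we like. Then $m_i(t)=\hat c_i'(t)+\mu t-\ell_i(t)+h_i(t)$ has all the required properties. ∎

### Proof of Theorem 3.2

**A finite menu.** Choose $r\in(0,\frac12)$ with $2r(n+C(\tau))\le\varepsilon/2$, and let $\mathcal S_r=\prod_i[r\tau_i,(1-r)\tau_i]$. The function $\mathrm{SW}$ is concave with values in $[-C(\tau),n]$. Mixing an optimum with $\tau/2$, with weight $2r$ on the latter, shows that $\max_{\mathcal S_r}\mathrm{SW}\ge\mathrm{OPT}-\varepsilon/2$.

By compactness there is $d>0$ with
$$g_i(0,z_{-i})+d\le g_i(z)\le g_i(\tau_i,z_{-i})-d\qquad(z\in\mathcal S_r,\ i\in[n]).$$
Let $Y\ge d$ bound every $g_i$, and choose $\xi>0$ with $\xi(1+nY/d)\le\varepsilon/2$.

Let $E$ be the compact set of pairs $(z,\theta)\in\mathcal S_r\times[0,1/d]^n$ such that $z$ maximizes $\theta\cdot g-C$ on $\mathcal S_r$. Take a fine finite net of $E$ and perturb its $z$-parts slightly within $\mathcal S_r$. This gives a menu $(z^\ell,\theta^\ell)_\ell$ with three properties:

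- (a) Two different menu items differ in every coordinate of $z$.
- (b) The point $z^\ell$ maximizes $\theta^\ell\cdot g-C$ on $\mathcal S_r$ to within $\xi$.
- (c) Each $(z,\theta)\in E$ has an $\ell$ with $Y|\theta_i-\theta_i^\ell|+|g_i(z)-g_i(z^\ell)|/d\le\xi$ for all $i$.

**The rule.** At $z^\ell$ all payments are zero. If $s$ differs from $z^\ell$ in coordinate $i$ only, set
$$p_i(s)=c_i(s_i)-c_i(z_i^\ell)-\theta_i^\ell\big(g_i(s)-g_i(z^\ell)\big)-\xi,$$
and give each other agent $-p_i(s)/(n-1)$. This is unambiguous by (a) and $n\ge3$. These payments are bounded in absolute value by some $H$.

At all remaining profiles, compare the denominators of the contributions in lowest terms, counting an irrational number as having denominator $0$. If one agent has the strictly largest denominator, she receives $H+2+C(\tau)$, financed equally by the others. Otherwise nobody pays.

**Every NE is nearly optimal.** Let $s$ be off the menu. If $s$ differs from a menu point only in coordinate $i$, take any $j\ne i$. Otherwise take any $j$ who is not winning the prize. Agent $j$ can move to a rational number with a large denominator that is not a menu coordinate. By (a) and $n\ge3$, the new profile differs from every menu point in at least two coordinates. She wins the prize and gains, so $s$ is not an NE.

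Write $y_i^\ell=g_i(z^\ell)$. The point $z^\ell$ is an NE exactly when
$$f_i(t)-f_i(y_i^\ell)-\theta_i^\ell(t-y_i^\ell)\le\xi\tag{5}$$
for every $i$ and every value $t$ of $g_i$ that agent $i$ can reach alone. These values include $[y_i^\ell-d,y_i^\ell+d]$. By concavity, the left side of (5) is then at most $\xi Y/d$ on the whole domain of $f_i$. Together with (b), this gives $\mathrm{SW}(z)-\mathrm{SW}(z^\ell)\le\xi+n\xi Y/d\le\varepsilon/2$ for all $z\in\mathcal S_r$.

**An NE exists.** Let $z$ maximize $\mathrm{SW}$ on $\mathcal S_r$, and put $\theta_i=f_i'(g_i(z))\le1/d$. For $z'\in\mathcal S_r$ and $t\in[0,1]$,
$$\mathrm{SW}(z)\ge\sum_if_i\big((1-t)g_i(z)+tg_i(z')\big)-(1-t)C(z)-tC(z'),$$
with equality at $t=0$. Differentiating there shows that $(z,\theta)\in E$.

The function $f_i(t)-\theta_it$ is maximized at $g_i(z)$ and is $(1/d)$-Lipschitz for $t\ge d$. Hence the item $\ell$ given by (c) satisfies (5) for all $t$. ∎

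## B Appendix to Section 4

### Proof of Theorem 4.1

Apply Lemma 1 with $\gamma=\varepsilon/(16n)$, and let $k$ be a large parameter. All $O(\cdot)$ and $o(1)$ terms refer to $k\to\infty$ and are uniform over valuations and equilibria.

**The matrix.** Let $P=I-J/n$, and let $Z$ be the cyclic shift $(Zx)_i=x_{i+1}$. Define
$$\Lambda=k^2P+k^3(Z-Z^{\mathsf T}),\qquad Q=\tfrac1nI+\Lambda,\qquad R=\Lambda+k^2\big(1-\tfrac1n\big)(Z^2-I).$$
The rows and columns of $\Lambda$ and $R$ sum to zero. Since $n\ge3$, the diagonal of $R$ is zero. We have
$$z\cdot Qz=\|z\|^2/n+k^2\|Pz\|^2,\tag{6}$$
so $Q$ is a $P$-matrix by (2).

Moreover $Q\mathbf 1=\mathbf 1/n$, and $Q$ preserves $\mathbf 1^\perp$. Hence $Q^{-1}=J+Q^{-1}P$, and (6) gives $\|Q^{-1}P\|\le k^{-2}$. So $Q$ is $k^{-2}$-admissible. For large $k$, the total error $4n\gamma+2k^{-2}C(\tau)$ in Lemma 3 is at most $\varepsilon/2$.

**The rule.** Let $\sigma_i:\mathbb R\to[0,\tau_i]$ be the inverse of $m_i$, extended by constants. It is $(1/\mu)$-Lipschitz. Put
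$$\Gamma(t)=\sum_jc_j(\sigma_j(t)),\qquad\Phi(t)=\int_0^t\sum_j\sigma_j,\qquad D_{ij}=\int_{\sigma_i(x_j)}^{s_i}\big(m_i(t)-x_j\big)\,dt.$$
Then $0\le D_{ij}\le(x_i-x_j)^2/\mu$. Let $N_i=M_i(s_i)-M_i(\sigma_i(x_{i+1}))$, and define provisional net costs
$$\hat T_i=\frac{N_i+\Gamma(x_{i+1})}n-\sum_{j\ne i}\Lambda_{ij}D_{ij}+\sum_{j\ne i}R_{ij}\Phi(x_j).$$
Their own derivatives are
$$\frac{\partial\hat T_i}{\partial s_i}=\frac{x_i}n-\sum_{j\ne i}\Lambda_{ij}(x_i-x_j)=\theta_i.$$

Since the columns of $R$ sum to zero, $\sum_i\hat T_i-C(s)=\sum_{i\ne j}E_{ij}$, where
$$E_{ij}=\frac{c_i(\sigma_i(x_j))-c_i(s_i)+\mathbb 1[j=i+1]\,N_i}{n}-\Lambda_{ij}D_{ij}.$$
The term $E_{ij}$ depends only on $s_i$ and $s_j$. Therefore
$$T_i=\hat T_i-\frac1{n-2}\sum_{\substack{j,l\ne i\\ j\ne l}}E_{jl},\qquad p_i=c_i-T_i$$
defines a budget-balanced $Q$-rule. By Lemma 3, its loss is at most $\varepsilon/2$.

**Utilities at equilibrium.** At an NE, Lemma 2 gives $\|Qx\|\le\sqrt nK$. The symmetric and skew parts of $Q$ commute, so
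$$\|Qx\|^2=\|(I/n+k^2P)x\|^2+k^6\|(Z-Z^{\mathsf T})x\|^2.$$
Since $Z^2-I=Z(Z-Z^{\mathsf T})$, it follows that
$$x_i-x_j=O(k^{-2}),\qquad Rx-\Lambda x=O(k^{-1}).$$
The scalar $\lambda=\sum_i\theta_i$ is the mean of the $x_i$, so $x_i=\lambda+O(k^{-2})$.

These estimates give $\Lambda_{ij}D_{ij}=O(k^{-1})$ and $\sigma_i(x_j)=s_i+O(k^{-2})$. By uniform continuity of $c_i$ and $M_i$, the terms $N_i$ and $E_{ij}$ are $o(1)$, and $\Gamma(x_{i+1})=C(s)+o(1)$.

Since $\Phi'=S+O(k^{-2})$ between $x_i$ and $x_j$,
$$\Phi(x_j)=\Phi(x_i)+S(x_j-x_i)+O(k^{-4}).$$
The entries of $R$ are $O(k^3)$ and its rows sum to zero. Hence
$$\sum_jR_{ij}\Phi(x_j)=S(Rx)_i+O(k^{-1})=S(\theta_i-\lambda/n)+O(k^{-1}).$$
Altogether,
$$u_i=b_i+\frac{\lambda S-C(s)}n+o(1),\qquad b_i:=f_i(S)-Sf_i'(S)\ge0.\tag{7}$$

**The $p$-mean guarantees.** Take $k$ so large that the error in (7) is at most $\varepsilon/2$. Summing Lemma 3 at $t=0$ gives $\lambda S-C(s)\ge-\varepsilon/2$. Thus $\pi:=(\lambda S-C(s))/n+\varepsilon/2$ is nonnegative, and
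$$u+\varepsilon\mathbf 1\ge b+\pi\mathbf 1\ge0,\qquad\sum_i(b_i+\pi)=\mathrm{SW}(s)+n\varepsilon/2\ge\mathrm{OPT}.$$
This proves the utility bound in part 1. Part 2 follows because $(\sum_iz_i^p)^{1/p}\ge\sum_iz_i$ for $z\ge0$ and $p\in(0,1]$.

In part 3, $b=b_0v$ for a scalar $b_0\ge0$. Superadditivity of $\mathcal W_p$ and $\rho_p(v)\le1$ give
$$\mathcal W_p(b+\pi\mathbf 1)\ge b_0\mathcal W_p(v)+\pi\ge\rho_p(v)\big(b_0\mathcal W_1(v)+\pi\big)\ge\rho_p(v)\,\mathrm{OPT}/n.$$

**Uniqueness.** Fix an NE $s^*$, with associated $x^*$, $\lambda^*$ and $S^*$. Define the $\mu$-strongly convex function
$$\Psi(s)=\sum_iM_i(s_i)-x^*\cdot s-\sum_if_i(S)+\lambda^*S.$$
Where the derivatives exist, put $\Delta_i=f_i'(S)-f_i'(S^*)$ and $\alpha=\sum_i\Delta_i$. Then
$$z:=\nabla\Psi(s)=x-x^*-\alpha\mathbf 1,\qquad G(s)=\Delta-Q(x-x^*)=P\Delta-Qz.$$
In particular, $s^*$ minimizes $\Psi$.

All the $\Delta_i$ have the same weak sign, so $\|\Delta\|\le|\alpha|$. If $S>S^*$, then $\alpha\le0$ and some $i$ has $x_i>x_i^*$, so $z_i\ge|\alpha|$. The case $S<S^*$ is symmetric, and $\alpha=0$ if $S=S^*$. Thus $\|\Delta\|\le\|z\|$ in every case. For $k^2\ge n/2$, (6) now yields
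$$z\cdot G\le\|Pz\|\,\|\Delta\|-k^2\|Pz\|^2-\frac{\|z\|^2}n\le\frac{\|\Delta\|^2}{4k^2}-\frac{\|z\|^2}n\le-\frac{\|z\|^2}{2n}.\tag{8}$$
Every NE has $G=0$ by Lemma 2. By (8) it has $z=0$, so it equals $s^*$.

**Convergence.** Suppose the $f_i'$ are Lipschitz. Then $G$ is bounded and $\nabla\Psi$ is $L$-Lipschitz for some $L$. Also $\|G\|\le B\|z\|$ with $B=1+\|Q\|$.

We check that projection preserves the descent in (8). We have
$$z_i=m_i(s_i)-\sum_jf_j'(S)+O(k^{-2}).$$
For large $k$, this is negative whenever $s_i\le1/K$. It is positive for $s_i$ near $\tau_i$, where $m_i(s_i)>2nK$ and $\sum_jf_j'(S)\le nK$.

For small $\delta$, coordinate $i$ is clipped only in one of these two zones, with $G_i$ pointing outward. In that case $z_iG_i>0$, so clipping only lowers $z_i(s_i^+-s_i)$, where $s^+$ is the next iterate. Therefore $z\cdot(s^+-s)\le\delta\,z\cdot G$. If also $\delta\le1/(2nLB^2)$, then
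$$\Psi(s^+)\le\Psi(s)-\frac{\delta}{2n}\|z\|^2+\frac{L\delta^2B^2}2\|z\|^2\le\Psi(s)-\frac\delta{4n}\|z\|^2.$$
Strong convexity gives $\|z\|^2\ge2\mu(\Psi(s)-\Psi(s^*))$. So the gap $\Psi(s)-\Psi(s^*)$ shrinks by a factor $1-\delta\mu/(2n)$ in each step. This gap is at least $\frac\mu2\|s-s^*\|^2$, which proves part 4. ∎

## C Appendix to Section 5

### Proof of Theorem 5.1

**Part 1.** Consider linear valuations $f_i(t)=\theta_it$, with $\theta$ in a closed ball $\mathcal B$ centered at $\theta^0$. Choose $\mathcal B$ in the positive orthant, so close to the origin that the valuations are at most $1$ and $W^{\mathsf T}\mathcal B\subset(0,1)^n$. Then
$$\mathrm{OPT}-\mathrm{SW}(s)=\tfrac12\|s-W^{\mathsf T}\theta\|^2.$$
Let $s^0=W^{\mathsf T}\theta^0$. Choose $r>0$ smaller than both $\min_{\theta\in\partial\mathcal B}\|W^{\mathsf T}(\theta-\theta^0)\|$ and the distance from $W^{\mathsf T}\mathcal B$ to $\partial\mathcal S$.

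Suppose a regular rule has loss at most $r^2/2$. Then every NE satisfies $\|s-W^{\mathsf T}\theta\|\le r$ and is interior. Define
$$F_i(s,\theta)=s_i-\operatorname*{arg\,max}_{t\in[0,1]}\big\{\theta_it-T_i(t,s_{-i})-(t-s_i)^2\big\}.$$
By regularity, $F$ is single-valued and continuous, and it vanishes exactly when $s$ is an NE for $\theta$. Moreover $F_i$ is non-increasing in $\theta_i$ and independent of $\theta_{-i}$.

We compare the Brouwer degrees at $0$ of the following maps on $\mathcal S\times\mathcal B$:
$$H_0=\big(s-s^0,\ W^{\mathsf T}(\theta-\theta^0)\big),\qquad H_1=\big(F,\ W^{\mathsf T}(\theta-\theta^0)\big),\qquad H_2=(F,\ s-s^0).$$
The degree of $H_0$ is $\operatorname{sign}\det W=-1$.

At a zero of $(1-t)H_0+tH_1$ we have $\theta=\theta^0$. If $t<1$, then $s$ is a convex combination of $s^0$ and a point of $\mathcal S$, with positive weight on $s^0$. If $t=1$, then $s$ is an NE. In both cases the zero is interior.

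At a zero of $(1-t)H_1+tH_2$, the point $s$ is an NE and $\|W^{\mathsf T}(\theta-\theta^0)\|=t\|s-W^{\mathsf T}\theta\|\le r$. This zero is also interior.

Hence $H_2$ has degree $-1$, and so it has an interior zero $(s^0,\theta^1)$. Let $H_3=(\theta^1-\theta,\ s-s^0)$. Monotonicity gives $F(s^0,\theta)\cdot(\theta^1-\theta)\ge0$. So for $t>0$, the only zero of $(1-t)H_2+tH_3$ is $(s^0,\theta^1)$, and $H_3$ has degree $-1$ as well. But $H_3$ is affine with determinant $\det\begin{pmatrix}0&-I\\ I&0\end{pmatrix}=1$, a contradiction.

**Part 2.** Suppose the loss is $r^2/2$. For $f_i(t)=\theta_it$ with $\theta\in[0,\frac12]^2$, pick an NE $s(\theta)$. As in part 1, $|s_i(\theta)-\theta_1-\theta_2|\le r$. Since $p_2=-p_1$, the point $s(\theta)$ is a saddle point of
$$\mathcal L(s;\theta)=\theta_1s_1-c_1(s_1)+p_1(s)-\theta_2s_2+c_2(s_2),$$
with agent 1 maximizing and agent 2 minimizing. Let $\nu(\theta)$ be the saddle value. If $\theta'$ differs from $\theta$ only in its first coordinate, then
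$$\nu(\theta')\ge\mathcal L\big(s_1(\theta),s_2(\theta');\theta'\big)\ge\nu(\theta)+(\theta_1'-\theta_1)s_1(\theta).$$
Thus $\nu$ is convex in $\theta_1$ with bounded subgradient $s_1(\theta)$. Likewise it is concave in $\theta_2$ with supergradient $-s_2(\theta)$.

Integrate from $(0,0)$ to $(\frac12,\frac12)$ along the sides of the square. The route through $(\frac12,0)$ shows that the change in $\nu$ is within $r$ of $\frac18-\frac38=-\frac14$. The route through $(0,\frac12)$ shows that it is within $r$ of $\frac14$. So $r\ge\frac14$, and the loss is at least $1/32$.

**Part 3.** Suppose the loss is zero. If agent $i$ has valuation $3t/(4n)$ and the others have valuation zero, the unique optimum is $s=0$, so it must be an NE. Thus, for every $i$, contributing nothing is a best response to $s_{-i}=0$ under this valuation. Now give this valuation to all agents. Then $0$ is still an NE, although $\mathrm{SW}(s)=(\frac34-\frac1n)S$ is not maximized there.

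**Part 4.** Let $\kappa=(n-1)/(2n)$. For $\alpha\in\{0,1/n\}$, take $f_i(t)=\alpha t$ and $c_i(t)=(\alpha+\kappa)t$. Then
$$u_i=p_i(s)-\kappa s_i+\alpha\sum_{j\ne i}s_j,$$
so the two instances have the same equilibria. Their welfare functions are $-\kappa S$ and $\kappa S$. A common NE loses $\kappa S$ in the first and $\kappa(n-S)$ in the second. One of these is at least $\kappa n/2=(n-1)/4$. ∎

### Proof of Theorem 5.2

Suppose such a rule exists. For $r>0$, let $h_r(t)=1-\max\{0,1-t/r\}^2$. This is a valuation that vanishes at $0$ and attains its maximum $1$ at $r$. Put $\bar v=\mathcal W_1(v)$ and $\alpha=3\varepsilon/(\rho\bar v)$, which is less than $1$ for small $\varepsilon$.

Choose $r\in(0,\tau_1]$ with $c_1(r)\le n\varepsilon/\rho$, and let $f=\alpha h_r$. Then $\mathrm{OPT}/n\ge2\varepsilon/\rho$. An NE $s$ therefore has $\mathcal W_1(u+\varepsilon\mathbf 1)\ge\mathcal W_p(u+\varepsilon\mathbf 1)\ge2\varepsilon$. By budget balance $\mathrm{SW}(s)>0$, so $S>0$. Also
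$$u_i+\varepsilon\le\sum_j(u_j+\varepsilon)\le n(\alpha\bar v+\varepsilon).$$

Replace $f$ by $f+(1-\alpha)h_S$. The added term is maximized at $S$, so $s$ remains an NE. Each utility at $s$ rises by $(1-\alpha)v_i$, and the new optimum is at least $n(1-\alpha)\bar v$. The assumed guarantee gives
$$\rho(1-\alpha)\bar v\le\mathcal W_p\big(v+n(\alpha\bar v+\varepsilon)\mathbf 1\big).$$
As $\varepsilon\to0$, the left side tends to $\rho\bar v$ and the right side to $\rho_p(v)\bar v$. Since $\rho>\rho_p(v)$, the inequality fails for all sufficiently small $\varepsilon$. ∎
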